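# A TIME–RATIO TRADE-OFF FOR THE COVERING 0–1 INTEGER PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a covering 0–1 integer program of encoding length $L$ with $m$ constraints, each having at most $f\ge 2$ non-zero entries. Takazawa, Mizuno and Kitahara (2019) obtained the approximation ratio $f-\frac{f-1}{m}$ for $m\ge2$. For every integer $1\le k\le m$, we give a randomized algorithm with running time $2^{O(k)}\mathrm{poly}(L)$ and ratio
$$\max\Bigl\{3,\ f-(f-1)\bigl(k/m\bigr)^{1/(f-1)}\Bigr\}.$$
The term 3 is not needed when $f\le 8$. In randomized polynomial time, this gives the ratio 3 whenever $m=O(\log L)$, and the ratio $\max\{3,\ln m-\ln\ln L-K\}$ for all instances and any constant $K$. Under the randomized Gap-ETH, no polynomial-time algorithm has a constant ratio on an asymptotically larger range of $m$ when $f$ is unrestricted.

**Key words:** *approximation algorithms, covering integer program, randomized rounding, dynamic programming*

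**Mathematics Subject Classification:** *90C27, 68W25, 68W20*

## 1 Introduction

We study the covering 0–1 integer program
$$\text{CIP}\ \left|\ \begin{array}{lll}\min&\sum_{j\in N}c_jx_j\\ \text{s.t.}&\sum_{j\in N}u_{ij}x_j\ge d_i,&\forall i\in M,\\ &x_j\in\{0,1\},&\forall j\in N,\end{array}\right.\tag{1.1}$$
with $m=|M|$ constraints, $n=|N|$ variables and non-negative rational data. We write $f$ and $\Delta$ for the largest number of non-zero entries in a row and in a column, respectively, and $L$ for the encoding length.

The ratio $f$ is attained by Carr et al. (2000), Fujito (2004), and Koufogiannakis and Young (2013). Takazawa, Mizuno and Kitahara (2019) lower it to $f-\frac{f-1}{m}$. A second line of work bounds the ratio in terms of $\Delta\le m$ (Kolliopoulos and Young 2005; Chen et al. 2021). The best such bound is $\ln\Delta+\ln\ln\Delta+O(1)$, due to Chekuri and Quanrud (2019). The ratio $(1-\epsilon)\ln m$ is NP-hard to attain (Dinur and Steurer 2014).

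For constant $m$, the method of Frieze and Clarke (1984) gives the ratio $1+\epsilon$ in time $n^{O(m/\epsilon)}$. Bajpai et al. (2025) and Shahbazi et al. (2026) treat related problems with a constant number of constraints.

More is known for the set cover problem (SCP), in which $u_{ij}\in\{0,1\}$ and $d_i=1$. The results closest to ours are those of Saket and Sviridenko (2012) and Cygan et al. (2009), listed in Table 1. The latter rests on the fact that SCP can be solved in time $2^m\mathrm{poly}(L)$. This fact has no analogue for CIP unless P = NP, since CIP is NP-hard for $m=1$.

**Table 1: Ratios and running times, up to polynomial factors**

| Problem | Ratio | Time | Reference |
|---|---|---|---|
| CIP | $f-\frac{f-1}{m}$ | polynomial | Takazawa et al. 2019 |
| CIP | $\ln\Delta+\ln\ln\Delta+O(1)$ | polynomial | Chekuri and Quanrud 2019 |
| SCP | $f-(f-1)\Delta^{-1/(f-1)}$ | polynomial | Saket and Sviridenko 2012 |
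| SCP, $f$ fixed | $f-\Omega(\ln\ln\Delta/\ln\Delta)$ | polynomial | Halperin 2002 |
| SCP | $1+\ln(m/k)$ | $2^{O(k)}$ | Cygan et al. 2009 |
| CIP | $\max\{3,\ f-(f-1)(k/m)^{1/(f-1)}\}$ | $2^{O(k)}$, randomized | **this paper** |

### Contribution

Our main result is the last row of Table 1 (Theorem 2.3). Its running time is polynomial for $k=O(\log L)$, with the following consequences.

- The ratio $f-\frac{f-1}{m}$ is strictly improved for all $f,m\ge2$.
- As a function of $m$, the bound $\ln m+\ln\ln m+O(1)$ becomes $\max\{3,\ln m-\ln\ln m-K\}$ for any constant $K$.
- Programs with $O(\log L)$ constraints have a 3-approximation, whatever $f$ and the coefficients are. Under the randomized Gap-ETH, this range of $m$ is optimal for a constant ratio (Proposition 2.5).

The core of the proof is a 3-approximation algorithm that runs in time $2^{O(m)}\mathrm{poly}(L)$ and satisfies every constraint exactly.

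The result has three limitations. Our algorithm is randomized, whereas that of Takazawa et al. is deterministic. The constants in its running time are very large. Finally, the bounds in terms of $\Delta$ can be better when $\Delta$ is much smaller than $m/\log L$, and so can the semidefinite bounds (Halperin 2002; Karakostas 2009) when $f$ is fixed.

The plan of covering most constraints in polynomial time and the rest in exponential time follows Cygan et al. (2009). Other borrowed ideas are credited where they are used.

### Notation and Assumption

We call the elements of $N$ *items* and identify a solution with a set of items. We write $c(A)=\sum_{j\in A}c_j$ and $u_i(A)=\sum_{j\in A}u_{ij}$, and use the same notation for other weights and for vectors. The all-ones vector is $\mathbf 1$.

We assume that the instance is feasible and $f\ge2$. After taking all items of cost zero, deleting satisfied constraints and scaling, we may assume that the costs are positive integers and the demands are positive. This is harmless because the proofs use $f$ and $m$ only as upper bounds. We fix an optimal solution $S^*$ and put $OPT=c(S^*)$.

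A randomized algorithm has *ratio* $\alpha$ if its output is always feasible and costs at most $\alpha\,OPT$ with probability at least $1/2$. Repetition makes the error probability exponentially small.

## 2 Main Algorithm

The main algorithm has two subroutines. This section proceeds as follows.

1. We state the guarantee of a rounding algorithm LR, which leaves few constraints unsatisfied.
2. We state the guarantee of an algorithm FC for few constraints.
3. We combine the two and derive the main theorem.

**Lemma 2.1.** *Given rationals $1\le t<f$, $0<\sigma<f$ and $0<\epsilon<1$, the algorithm LR of Section 3 computes in polynomial time a list of vectors in $[0,1]^n$. For at least one vector $p$ in the list, the random set $R$ that contains each $j$ independently with probability $p_j$ satisfies*
$$\mathbb E\bigl[c(R)+\sigma\,c(S^*\setminus R)\bigr]\le\Bigl(f-(f-t)\Bigl(1-\frac\sigma f\Bigr)+\epsilon\Bigr)OPT\tag{2.1}$$
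*and, for every $i\in M$ and every $j$ with $p_j<1$,*
$$\Pr\bigl[u_i(R)<d_i\mid j\notin R\bigr]\le36\Bigl(\frac{f-t}{f-1}\Bigr)^{f-1}.\tag{2.2}$$

**Theorem 2.2.** *The randomized algorithm FC of Section 4 has ratio 3 for CIP and runs in time $2^{O(m)}\mathrm{poly}(L)$.*

Let $\rho=1$ if $f\le8$ and $\rho=3$ otherwise. An instance with $O(k)$ constraints can be solved within ratio $\rho$ in time $2^{O(k)}\mathrm{poly}(L)$. For $f\ge9$ this is Theorem 2.2. For $f\le8$ only $O(k)$ variables occur in the constraints, and we use exhaustive search.

**The main algorithm**

**Input:** An instance of CIP and an integer $1\le k\le m$.

**Step 0:** If $m<2^{11}k$, solve the instance within ratio $\rho$ and stop. Otherwise find by bisection a rational $t\in[1,f)$ with
$$2^{10}\frac km\le\Bigl(\frac{f-t}{f-1}\Bigr)^{f-1}\le2^{11}\frac km.\tag{2.3}$$

**Step 1:** Run LR with $t$, $\sigma=3\rho/2$ and $\epsilon=1/(3m)$.

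**Step 2:** For each $p$ in the list, perform the following trial $6mf$ times. Sample $R$. Divide the $X$ constraints violated by $R$ into $\lceil X/(2^{18}k)\rceil$ groups of size at most $2^{18}k$. With the items of $R$ fixed to one, solve each group within ratio $\rho$, with error probability at most $1/(2m)$. Record the union of $R$ and these solutions.

**Step 3:** Output the cheapest recorded set.

**Theorem 2.3.** *The main algorithm is a randomized algorithm for CIP with running time $2^{O(k)}\mathrm{poly}(L)$ and ratio*
$$\max\Bigl\{\rho,\ f-(f-1)\bigl(k/m\bigr)^{1/(f-1)}\Bigr\},$$
*where $\rho=1$ for $f\le8$ and $\rho=3$ for $f\ge9$. The constants in the running time are absolute.*

*Proof.* The running time and the case $m<2^{11}k$ are immediate. Let $\alpha=f-(f-1)(k/m)^{1/(f-1)}$, and consider a trial with the vector $p$ promised by Lemma 2.1. The set $S^*\setminus R$ is feasible for each group. Given $R$, the recorded set therefore costs at most
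$$\Gamma=c(R)+\rho\,\lceil X/(2^{18}k)\rceil\,c(S^*\setminus R)$$
with probability at least $1/2$.

By (2.2) and (2.3), $\mathbb E[X\mid j\notin R]\le2^{17}k$. Conditioned on $j\notin R$, the expected number of groups is thus at most $3/2$. Summing over $j\in S^*$ gives
$$\mathbb E\,\Gamma\le\mathbb E[c(R)+\sigma c(S^*\setminus R)].$$

We have $(1-\sigma/f)^{f-1}\ge2^{-9}$. For $f=2$ the left side is $1/4$. For $f\ge3$ we use $\sigma/f\le1/2$, $\sigma\le9/2$, and $1-y\ge4^{-y}$ on $[0,1/2]$. Hence, by (2.3),
$$(f-t)\Bigl(1-\frac\sigma f\Bigr)\ge(f-1)\Bigl(\frac{2k}m\Bigr)^{\frac1{f-1}}\ge(f-1+\ln2)\Bigl(\frac km\Bigr)^{\frac1{f-1}}\ge f-\alpha+\frac2{3m}.$$
Now (2.1) yields $\mathbb E\,\Gamma\le(\alpha-\frac1{3m})OPT$. By Markov's inequality, $\Gamma\le\alpha\,OPT$ with probability at least $1/(3mf)$. So one of the $6mf$ trials succeeds with probability at least $1-1/e$. □

**Corollary 2.4.** *For every constant $K$, CIP has randomized polynomial-time algorithms with the following ratios:*

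(a) *a ratio strictly below $f-\frac{f-1}m$, for all $f,m\ge2$;*

(b) *the ratio 3, for $m\le K\ln L$;*

(c) *the ratio $\max\{3,\ \ln m-\ln\ln L-K\}$, for all instances.*

*Proof.* For (a), take $k=2$ and note that $\rho<\frac{f+1}2\le f-\frac{f-1}m$. For (b), take $k=m$. For (c), take $k=\min\{m,\lceil e^{K+1}\ln L\rceil\}$. The inequality $e^{-y}\ge1-y$ gives $f-(f-1)(k/m)^{1/(f-1)}\le1+\ln(m/k)$. □

The next proposition is proved in Section 6.

**Proposition 2.5.** *Assume the randomized Gap-ETH. No randomized algorithm has a constant ratio for SCP in time $2^{o(m)}\mathrm{poly}(L)$. If $h(L)\to\infty$, no randomized polynomial-time algorithm has a constant ratio on the instances of SCP with $m\le h(L)\ln L$.*

## 3 Algorithm LR and Proof of Lemma 2.1

We generate valid inequalities only when the rounding needs them, as in Carr et al. (2000) and Kolliopoulos and Young (2005). The use of the AM–GM inequality to bring $f$ into the failure probability follows Saket and Sviridenko (2012).

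Let $S\subseteq N$, and let $i$ be a constraint with $u_i(S)<d_i$. For the at most $f$ items $j\notin S$ with $u_{ij}>0$, put $w_j=u_{ij}/(d_i-u_i(S))$. Partition these items into
$$F=\{j: w_j\ge1\},\qquad H=\{j:\tfrac12\le w_j<1\},\qquad Q=\{j: w_j<\tfrac12\}.$$
List $H$ as $h_1,h_2,\dots$ in non-decreasing order of $w$. Put $H_e=\{h_1,\dots,h_e\}$ and $v_{ej}=\min\{1,w_j/(1-w_{h_e})\}$. The *inequalities of $S$* are the following, for all such $i$:
$$x(F\cup H)+\sum_{j\in Q}w_jx_j\ge1,\tag{3.1}$$
$$x(F\cup H)-\frac12x(H_e)+\frac12\sum_{j\in Q}v_{ej}x_j\ge1\qquad(1\le e\le|H|).\tag{3.2}$$
Each has at most $f$ non-zero coefficients, all in $[0,1]$.

**Lemma 3.1.** *Every feasible solution of CIP satisfies (3.1) and (3.2).*

*Proof.* Inequality (3.1) is clear. So is (3.2) if the solution contains an item of $F\cup(H\setminus H_e)$ or two items of $H_e$.

If its only item in $F\cup H$ lies in $H_e$, then its items in $Q$ have weight at least $1-w_{h_e}$. They contribute at least $1/2$ to (3.2). If it has no item in $F\cup H$, then its items in $Q$ have weight at least 1, and we use $v_{ej}\ge2w_j$. □

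**Lemma 3.2.** *Let $y\ge0$, $p_j=\min\{1,ty_j\}$ and $S=\{j:p_j=1\}$. If $y$ satisfies the inequalities of $S$, then $p$ satisfies (2.2).*

*Proof.* Put $\lambda=f-t\in(0,f-1]$ and $\beta=(\lambda/(f-1))^{f-1}$. All probabilities below are conditioned on $j_0\notin R$, for a fixed $j_0\notin S$. Since $R\supseteq S$, we need only consider a constraint violated by $S$. If $R$ also violates it, one of the following events occurs:
$$E_0:\ R\cap(F\cup H)=\emptyset\ \text{ and }\ w(R\cap Q)<1,$$
$$E_e:\ R\cap(F\cup H)=\{h_e\}\ \text{ and }\ \sum_{j\in R\cap Q}v_{ej}<1.$$

For $E_0$, let $\xi_j=1-p_j$ on $F\cup H$ and $\xi_j=1-w_jp_j$ on $Q$. Apply Markov's inequality to $4^{-w(R\cap Q)}$, using $1-4^{-w}\ge w$ on $[0,1/2]$. This gives $\Pr[E_0]\le4\prod_{j\ne j_0}\xi_j$.

Pad the numbers $\xi_j\in[0,1]$ with ones until there are $f$ of them. By (3.1), their sum is at most $\lambda$. By AM–GM, the product of any $f-1$ of them is at most $\beta$. Thus $\Pr[E_0]\le4\beta$.

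For $E_e$ we may assume $h_e\ne j_0$. Define
$$\xi_{h_e}=1-\tfrac34p_{h_e},\qquad \xi_j=1-p_j\ \text{ on }(F\cup H)\setminus\{h_e\},\qquad\xi_j=1-\tfrac12v_{ej}p_j\ \text{ on }Q.$$
Markov's inequality with base 2, together with $1-2^{-v}\ge v/2$ on $[0,1]$ and $\xi_{h_e}\ge1/4$, gives
$$\Pr[E_e]\le2p_{h_e}\prod_{j\ne h_e,j_0}\xi_j\le8p_{h_e}\prod_{j\ne j_0}\xi_j.$$
Put $s_e=p(H_e)$. By (3.2), the padded numbers now sum to at most $\lambda-s_e/2+p_{h_e}/4\le\lambda-s_e/4$. Therefore
$$\Pr[E_e]\le8p_{h_e}\Bigl(\frac{\lambda-s_e/4}{f-1}\Bigr)^{f-1}\le8\beta\,p_{h_e}\exp(-s_e/4).$$
Since $\sum_ep_{h_e}\exp(-s_e/4)\le\int_0^\infty\exp(-s/4)\,ds=4$, the total probability is at most $36\beta$. □

**Algorithm LR**

Run the central-cut ellipsoid method, starting from a ball that contains $[0,2]^n$, until the volume is below $\zeta^n$, where $\zeta=\epsilon/(f\,c(N))$. Treat each center $x$ as follows.

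**Step 0:** If some $x_j<0$, cut with the inequality $z_j\ge0$ and go to the next center.

**Step 1:** Among the vectors $y$ of the form $y_j=\max\{0,\ x_j+\theta(x_j-1/f)\}$ with $\theta\ge0$, choose one that minimizes $c\cdot y$. Put $p_j=\min\{1,ty_j\}$ and $S=\{j:p_j=1\}$.

**Step 2:** If $x$ violates an inequality of $S$, cut with that inequality. Otherwise append $p$ to the list and cut with $g(z)\le g(x)$, where
$$g(z)=t(1-\sigma/f)\,c\cdot z+\sigma\sum_jc_jp_jz_j.$$

*Proof of Lemma 2.1.* Step 1 minimizes a non-negative convex piecewise linear function with at most $n$ breakpoints. Hence LR runs in polynomial time (Grötschel et al. 1988, Chapter 3).

Consider a listed vector $p$, with its associated $x$, $y$ and $g$. An inequality $a\cdot z\ge1$ of $S$ has $a\ge0$ and $a\cdot\mathbf 1\le f$. So $a\cdot y\ge a\cdot x+\theta(a\cdot x-1)\ge1$, and $p$ satisfies (2.2) by Lemma 3.2.

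The choice of $\theta$ gives $c\cdot p\le t\,c\cdot y\le t\,c\cdot x$. The right derivative at $\theta$ is non-negative, that is,
$$\sum_{j:y_j>0}c_j(x_j-1/f)\ge0.$$
Moreover $p_j\ge t/f$ if $x_j\ge1/f$, and $p_j\le t/f$ otherwise. Hence
$$\sum_jc_jp_j(x_j-1/f)\ge\frac tf\sum_{j:y_j>0}c_j(x_j-1/f)\ge0.$$
Together these bounds give $g(x)\ge c\cdot p$.

Let $x^*$ be the incidence vector of $S^*$. Inequality (2.1) is a rearrangement of $c\cdot p\le g(x^*)+\epsilon\,OPT$. Suppose that it fails for every listed vector. The coefficient of $z_j$ in $g$ is at most $fc_j$, and $OPT\ge1$. So each $z$ in the box $x^*+[0,\zeta]^n$ satisfies
$$g(z)\le g(x^*)+\epsilon<c\cdot p\le g(x).$$
By Lemma 3.1 the box also satisfies all the other cuts. It therefore lies in the final ellipsoid, which contradicts the bound on the volume. □

## 4 Algorithm FC and Proof of Theorem 2.2

FC uses a subroutine AC that covers the demands approximately. The following lemma is proved in Section 5.

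**Lemma 4.1.** *Fix $\epsilon>0$. Given vectors $w_j\in\mathbb Q^m_{\ge0}$ with non-negative costs, a target $b\in[0,1]^m$ and a budget $B>0$, the deterministic algorithm AC runs in time $2^{O(m)}$ times a polynomial in its input length. If some set $A$ has $w(A)\ge b$ and $c(A)\le B$, it returns a set $T$ with $w(T)\ge b-\epsilon\mathbf 1$ and $c(T)\le(1+\epsilon)B$.*

Two disjoint approximate covers give an exact cover. If a second cover is not available, the first must overlap $S^*$ substantially. We then try to buy a part of it in which $S^*$ has a large share of the cost.

Throughout this section, $\gamma=3/8$, $\epsilon=1/256$ and $\kappa=250000$. We scale the costs so that
$$\kappa m\le OPT\le2\kappa m.\tag{4.1}$$
To achieve this we try each value $2^sc_j$ with $j\in N$ and $0\le s\le\log_2n$, since one of them lies in $[OPT/2,OPT]$.

A *list for constraint $i$* is a sequence $Z$ of items in non-increasing order of $u_{ij}/c_j$. For an integer $a\ge0$, let $Z[a]$ be its longest prefix of cost at most $a$. For the analysis only, let $W(Z)$ be a prefix $W$ that maximizes $c(W\cap S^*)-\gamma c(W)$, and put $a(Z)=\lceil c(W(Z))\rceil$.

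**Lemma 4.2.** *The prefix $W=W(Z)$ satisfies*
$$W\subseteq Z[a(Z)],\qquad c(W\cap S^*)\ge\gamma c(W),\qquad u_i((Z\setminus W)\cap S^*)\le\gamma\,u_i(Z\setminus W).$$

*Proof.* The first claim is immediate, and the second follows by comparison with the empty prefix. Along $Z\setminus W$, all partial sums of $c_j(\mathbb 1[j\in S^*]-\gamma)$ are non-positive. Abel summation with the non-increasing, non-negative weights $u_{ij}/c_j$ gives the third claim. □

The state of FC is a set $S$ of items already bought. Call constraint $i$ *active* if $d_i'=d_i-u_i(S)>0$. For each active $i$, we define the following objects on $N\setminus S$.

- $Y_i$ is a 2-approximate solution of the knapsack covering problem $u_i(Y)\ge d'_i$ (Carr et al. 2000), and $\phi_i=c(Y_i)/2$.
- Sort the items of cost at most $\phi_i/4$ into a list for $i$. Then $Z_i$ is its shortest prefix of cost at least $\phi_i/2$, or the whole list if there is none. Since $c(Z_i)<\phi_i$, we have $u_i(Z_i)<d_i'$.
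- For a vector $a$ of non-negative integers, $w^a_{ij}=0$ for $j\in Z_i$, and
$$w^a_{ij}=\min\Bigl\{1,\ \frac{u_{ij}}{d_i'-u_i(Z_i[a_i])}\Bigr\}\qquad\text{for }j\notin Z_i.$$

These weights are non-decreasing in $a_i$. If $w_i^a(T)\ge1$, then $S\cup T\cup Z_i[a_i]$ satisfies constraint $i$.

**Lemma 4.3.** (a) *If $a_i\ge a(Z_i)$, then $w_i^a(S^*\setminus S)\ge1-\gamma$.*

(b) *If $a_i\le\phi_i/4$, then $w^a_{ij}\le4c_j/\phi_i$ for all $j\notin S$.*

*Proof.* (a) Let $W=W(Z_i)$. By Lemma 4.2 and $u_i(Z_i)<d_i'$,
$$u_i(S^*\setminus(S\cup Z_i))\ge d_i'-u_i(W)-\gamma u_i(Z_i\setminus W)\ge(1-\gamma)(d_i'-u_i(W)).$$
Since $W\subseteq Z_i[a_i]$, the claim follows. Truncating the weights at 1 does not affect it.

(b) This is clear if $j\in Z_i$ or $c_j>\phi_i/4$. Otherwise $j$ comes after $Z_i$ in the sorted list, so $c(Z_i)\ge\phi_i/2$. The set $Z_i\setminus Z_i[a_i]$ then costs at least $\phi_i/4$ and has $u_i$-weight below $d_i'-u_i(Z_i[a_i])$. The ratio $u_{ij}/c_j$ is at most the ratio of this set. □

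**Algorithm FC**

Make $2^{12\kappa m}$ independent runs of the following procedure. Output the cheapest feasible set recorded, or $N$ if there is none.

**Step 0:** Set $S=\emptyset$.

**Step 1:** If $S$ is feasible, record it and end the run. Otherwise run AC with weights $w^a$, target $(1-\gamma)\mathbf 1$ and budget $B$, for all $a$ with $\sum_ia_i\le42m$ and all integers $1\le B\le2\kappa m$. Let $T$ be the cheapest output that satisfies $w^a(T)\ge(1-\gamma-\epsilon)\mathbf 1$ for its own vector $a$, and call that vector $a^0$. If there is no such output, set $T=\emptyset$. Let $T_i$ be $T\setminus Z_i$, sorted as a list for $i$.

**Step 2:** For all $a$ with $\sum_ia_i\le84m$, all sets $J$ of active constraints and all integers $1\le B\le2\kappa m$, do the following. Put $b_i=0$ if $i\in J$ or $w_i^a(T)\ge1$. Otherwise put $b_i=\min\{1,\ 1-w_i^a(T)+\epsilon\}$. Run AC with $w^a$, $b$ and $B$ on the items outside $S\cup T$. If it returns $T'$, record
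$$S\cup T\cup T'\cup\bigcup_iZ_i[a_i]\cup\bigcup_{i\in J}Y_i.$$

**Step 3:** Choose $Z$ uniformly among the $2m$ lists $Z_i,T_i$, where inactive constraints have empty lists. Choose each integer $a\in\{21,\dots,6\kappa m\}$ with probability $2^{-a}$, and end the run with the remaining probability. Add $Z[a]$ to $S$. Return to Step 1 unless $\kappa m$ additions have been made.

Call $S$ *economical* if $c(S)\le2.8\,c(S\cap S^*)$. Call it *ready* if it is feasible or $\sum_i(a(Z_i)+a(T_i))\le42m$.

**Lemma 4.4.** *If $S$ is economical and ready, FC records a feasible set of cost at most $3\,OPT$.*

*Proof.* We may assume that $S$ is infeasible. Put $P=c(S^*\setminus S)$ and $B=\lceil P\rceil$. Step 1 tries the vector $(a(Z_i))_i$. By Lemmas 4.1 and 4.3(a), it therefore finds $T$ and $a^0$, with $c(T)\le(1+\epsilon)B$.

Let $a_i=\max\{a_i^0,a(Z_i)\}$, $w=w^a$ and $\tau_i=w_i(T)$. Then $\sum_ia_i\le84m$ and $\tau_i\ge1-\gamma-\epsilon$. Define
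$$J=\{i:\ \tau_i<1\ \text{ and }\ w_i(S^*\setminus(S\cup T))<1-\tau_i+\epsilon\}.$$
For these $a$, $J$ and $B$, the set $S^*\setminus(S\cup T)$ meets the target of Step 2. So AC returns $T'$ with $c(T')\le(1+\epsilon)B$ and $w_i(T\cup T')\ge1$ for all active $i\notin J$. The recorded set is feasible.

It remains to bound $c(Y_i)$ for $i\in J$. By Lemma 4.3(a) and the definition of $J$,
$$w_i(S^*\cap T)>\tau_i-\gamma-\epsilon.$$
Since $\tau_i<1$, no weight on $T_i$ is truncated, so $w_i$ is proportional to $u_i$ there. With $W=W(T_i)$, Lemma 4.2 gives $w_i(S^*\cap T)\le w_i(W)+\gamma\tau_i$. Consequently
$$w_i(W)>(1-\gamma)\tau_i-\gamma-\epsilon\ge(1-\gamma)^2-\gamma-2\epsilon=\frac1{128}.$$
By Lemma 4.3(b), either $\phi_i<4a_i$ or $\phi_i\le512\,c(W)$. Thus $c(Y_i)\le8a_i+1024\,a(T_i)$.

The recorded set therefore costs at most
$$2.8\,c(S\cap S^*)+2(1+\epsilon)(P+1)+(9\cdot84+1024\cdot42)m\le2.8\,OPT+44000\,m.$$
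By (4.1), this is at most $3\,OPT$. □

*Proof of Theorem 2.2.* There are $2^{O(m)}$ choices of $a$, $J$ and $B$, so the running time is as claimed.

Call a choice $(Z,a)$ in Step 3 *good* if $a=a(Z)\ge21$. Lemma 4.2 gives $a(Z)\le\lceil OPT/\gamma\rceil\le6\kappa m$, so every good choice is available. A good choice adds cost at most $a$, and it increases $c(S\cap S^*)$ by at least $\gamma(a-1)\ge a/2.8$. Good choices therefore keep $S$ economical, and fewer than $\kappa m$ of them can be made.

We claim that, from any state $S$, a ready state is reached by good choices with probability at least $2^{-6P}$, where $P=c(S^*\setminus S)$. We use induction on $|S^*\setminus S|$. The claim is trivial if $S$ is ready. Otherwise the lists with $a(Z)\ge21$ satisfy $\sum a(Z)>42m-20\cdot2m=2m$. The probability is then at least
$$\frac1{2m}\sum_{Z:\,a(Z)\ge21}2^{-a(Z)}\,2^{-6(P-a(Z)/3)}=\frac{2^{-6P}}{2m}\sum_{Z:\,a(Z)\ge21}2^{a(Z)}\ge2^{-6P}.$$

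By (4.1) and Lemma 4.4, each run succeeds with probability at least $2^{-12\kappa m}$. Hence FC succeeds with probability at least $1-1/e$. □

## 5 Algorithm AC and Proof of Lemma 4.1

A dynamic program that adds $\Theta(m)$ vectors one at a time needs precision $1/m$, and so has $m^{\Theta(m)}$ states. We instead split the solution recursively into halves, as Jansen and Rohwedder (2023) do for integer programs. We show that the partial sums can then be rounded to a constant number of bits per coordinate on average.

A *certificate* is a rooted tree with a vector label at every node, in which some leaves carry distinct items. The *supply* of a node is defined as follows:

- at an internal node, it is the sum of the labels of the children;
- at a leaf carrying an item, it is the vector of that item;
- at any other leaf, it is 0.

The *defect* of a node is the least $\lambda\ge0$ such that its label is at most its supply plus $\lambda\mathbf 1$. Summing over the nodes gives
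$$\text{sum of the item vectors}\ \ge\ \text{root label}-(\text{total defect})\,\mathbf 1.\tag{5.1}$$

**Lemma 5.1.** *Fix a power of two $\eta\le2^{-10}$. Given $r$, one can construct in time $2^{O(r)}$ a set $\mathcal L\subset\mathbb Q^r$ with the following property. Let $z_j\in\mathbb R^r_{\ge0}$ $(j\in A)$ satisfy $|A|\le r$ and $z(A)\le\mathbf 1$. Then there is a certificate with item set $A$, labels in $\mathcal L$, root label at least $z(A)$ and total defect at most $16\eta$. Its depth is at most $(\log_2r+3)^2$, and each node has at most 865 children.*

*Proof.* Put $K=432$ and $\delta_h=\eta^28^{-h}$. Let $\mathcal L$ consist of the vectors $\ell q$ such that:

- $\ell\in[1/(2r),2]$ is a power of two;
- $\|q\|_1\le(2K+1)r$;
- $q_i\in\delta_{h_i}\mathbb Z$ for some integers $h_i\ge0$ with $\sum_ih_i\le(K+1)r$.

There are $2^{O(r)}$ choices for $(h_i)$ and for the integer part of $q$. Given these, there are at most $\eta^{-2r}8^{(K+1)r}$ choices for the fractional part. So $\mathcal L$ can be listed in time $2^{O(r)}$.

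The case $A=\emptyset$ is trivial. Put $\mu_j=(\|z_j\|_1+1)/r$, so that $\mu_j\ge1/r$ and $\mu(A)\le2$. We build the certificate in *stages*. A stage receives a non-empty set $A'$ and a power of two $\ell$ with $\mu(A')\le\ell\le2$. The first stage receives $(A,2)$.

*Splitting.* Take a complete binary tree of depth $D$, where $D\ge0$ is the least integer with $\ell2^{-D}\le1/r$. Send each item of $A'$ independently to a uniformly random leaf. For a node $v$ of depth $d$, let $A_v$ be the set of items sent below it, and put
$$\ell_v=\ell2^{-d},\qquad q_v=z(A_v)/\ell_v.$$
The vectors of the two children of $v$ have the form $q_v\pm g_v$.

*Rounding.* We define approximations $\tilde q_v$ and *phases* $h_{vi}$, separately for each coordinate $i$. At the root, the phase is 0 and $q_{vi}$ is rounded up to a multiple of $\delta_0$.

At a node in phase $h$, round $g_{vi}$ toward zero to a multiple $\tilde g_{vi}$ of $\delta_h$. Give the children the values $\tilde q_{vi}\pm\tilde g_{vi}$. A child starts phase $h+1$ if its error $\tilde q-q$ differs by more than $\eta2^{-h}$ from the error at the node where phase $h$ started. Otherwise it stays in phase $h$. It follows that $\tilde q_{vi}\in\delta_{h_{vi}}\mathbb Z$ and
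$$|\tilde q_{vi}-q_{vi}|\le\delta_0+\sum_{h\ge0}(\eta2^{-h}+\delta_h)\le3\eta.\tag{5.2}$$

*Cutting.* Call $v$ *overfull* if $\mu(A_v)>K\ell_v$ or $\sum_ih_{vi}>Kr$. The root is not overfull. Delete everything below the first overfull node of each path, and call the remaining leaves *terminal*.

Every remaining node has $\mu(A_v)\le2K\ell_v$ and $\sum_ih_{vi}\le(K+1)r$. By (5.2), $\ell_v\tilde q_v\in\mathcal L$, and we use this vector as the label of $v$. Non-terminal nodes then have defect zero.

For a terminal node $v$, let $A'_v=\{j\in A_v:\mu_j<\ell_v\}$. This set is empty unless $v$ is overfull. We show that some outcome satisfies
$$\sum_{v\text{ terminal}}\mu(A'_v)\le\ell/4.\tag{5.3}$$

*Overfull nodes are rare.* Fix a path $v_0,\dots,v_D$ of the complete tree, and reveal the sets $A_{v_d}$ in order. The ratios $\mu(A_{v_d})/\ell_{v_d}$ form a non-negative martingale with initial value at most 1. It exceeds $K$ with probability at most $1/K$.

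Fix a coordinate $i$ and put $y_j=z_{ji}/\ell$. The increment $G_d=q_{v_{d+1}i}-q_{v_di}$ is a sum of independent symmetric terms. The $j$-th term has absolute value $2^dy_j$ with probability $2^{-d}$ and is zero otherwise. Fix $\delta>0$. We use the variance for the terms with $2^dy_j\le\delta$ and a union bound for the others. This gives
$$\sum_d\mathbb E\min\{G_d^2,\delta^2\}\le\sum_j\sum_d\min\{2^dy_j^2,\ 2^{-d}\delta^2\}\le4\delta\,q_{v_0i}.\tag{5.4}$$

Given the past, $G_d$ is symmetric, and rounding toward zero is an odd function. So the changes of the error made during phase $h$ are martingale differences, of size at most $\min\{|G_d|,\delta_h\}$. By (5.4) and Chebyshev's inequality, phase $h$ is completed with probability at most
$$\frac{4\delta_hq_{v_0i}}{\eta^24^{-h}}=4\cdot2^{-h}q_{v_0i}.$$
Hence $\mathbb E\sum_ih_{v_Di}\le8\|q_{v_0}\|_1\le8r$. Phases never decrease, so the path contains an overfull node with probability at most $1/K+8/K=1/48$.

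*Proof of (5.3).* Let $d_j$ be the least depth with $\ell2^{-d_j}\le\mu_j$. Consider the martingale $\mu_j\mathbb 1[j\in A_{v_d}]/\ell_{v_d}$, frozen from depth $d_j$ on. These martingales are independent for different $j$ and take values in $[0,2]$. Their sum $U_d$ has mean at most 1, so $\mathbb EU_D^2\le1+2=3$.

Let $v_\tau$ be the terminal node of the path. Then $\tau$ is a stopping time, so $\mathbb EU_\tau^2\le3$. Also $\mu(A'_{v_\tau})/\ell_{v_\tau}\le U_\tau$. By the Cauchy–Schwarz inequality,
$$\mathbb E\bigl[\mu(A'_{v_\tau})/\ell_{v_\tau}\bigr]\le\sqrt{3/48}=1/4.$$
A fraction $\ell_v/\ell$ of all paths passes through $v$. Averaging over the paths proves (5.3) in expectation. Fix an outcome for which it holds.

*Completing the stage.* Give each terminal node $v$ the following children.

- For each of the at most $2K$ items $j\in A_v\setminus A'_v$, add a leaf carrying $j$. Its label is $z_j$ rounded up to multiples of $\delta_0\ell_v$, which lies in $\mathcal L$.
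- If $A'_v\ne\emptyset$, add the root of a new stage $(A'_v,\ell')$, where $\ell'$ is the least power of two with $\ell'\ge\mu(A'_v)$.

The supply of $v$ is at least $z(A_v)$, so its defect is at most $3\eta\ell_v$ by (5.2). Its new leaves have total defect at most $2K\delta_0\ell_v\le\eta\ell_v$. Since $\sum_v\ell_v=\ell$ over the terminal nodes, the stage contributes defect at most $4\eta\ell$.

By (5.3), the values $\ell'$ of the new stages sum to at most $\ell/2$. The values of all stages therefore sum to at most 4, and the total defect is at most $16\eta$. Stages are nested at most $\log_2r+2$ deep, and each adds at most $\log_2r+3$ levels. □

We may assume that $\epsilon'=\epsilon/4$ is the reciprocal of an integer. Put $r=m/\epsilon'$, and choose $\eta$ in Lemma 5.1 with $16\eta\le\epsilon'^2$. Pad all vectors with zeros to dimension $r$. Call an item *large* if $c_j>B/r$ and *small* otherwise. The *price* of a certificate is the cost of its items plus $B/\epsilon'$ times its total defect.

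Small items are treated by linear programming, as in Frieze and Clarke (1984). To keep the large items distinct we use color-coding (Alon et al. 1995). In time $2^{O(r)}\mathrm{poly}(n)$, one can list colorings of the items with $r$ colors such that every set of at most $r$ items has distinct colors in one of them.

**Algorithm AC**

For every $b'\in\{0,\epsilon',2\epsilon',\dots,1\}^m$ and every listed coloring, do the following.

**Step 1:** Over the small items, minimize $c\cdot x$ subject to $\sum_jw_jx_j\ge b-b'-\epsilon'\mathbf 1$ and $0\le x\le\mathbf 1$. Round up a basic optimal solution, if one exists.

**Step 2:** Find a certificate of least price on large items of distinct colors, with labels in $\mathcal L$, root label at least $b'$, and depth and degree bounded as in Lemma 5.1.

**Step 3:** If the union of the two item sets meets the conclusion of Lemma 4.1, return it.

*Proof of Lemma 4.1.* Step 2 is a dynamic program. For each depth bound, root label and set of permitted colors, we store the least price. An entry is computed by trying every single leaf, and every choice of at most 865 child labels with disjoint color sets. There are $2^{O(r)}$ entries and $2^{O(r)}$ such choices, which gives the running time.

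Split $A$ into its large part $A_1$ and its small part $A_0$, so that $|A_1|\le r$. Let $b'$ be $\min\{w(A_1),\mathbf 1\}$ rounded down to multiples of $\epsilon'$. Take a coloring that is injective on $A_1$.

The set $A_0$ is feasible in Step 1, and a basic solution has at most $m$ fractional coordinates. So Step 1 costs at most $c(A_0)+\epsilon'B$.

Choose $0\le z_j\le w_j$ with $z(A_1)=b'$ and apply Lemma 5.1. Replacing $z_j$ by $w_j$ increases no defect. Hence Step 2 finds a certificate of price at most $c(A_1)+\epsilon'B$. This bounds the cost of its items, and shows that its total defect is at most $2\epsilon'$. By (5.1), its items sum to at least $b'-2\epsilon'\mathbf 1$.

The union therefore covers $b-3\epsilon'\mathbf 1$ at cost at most $(1+2\epsilon')B$. □

## 6 Proof of Proposition 2.5

We use the randomized Gap-ETH (Dinur 2016; Manurangsi and Raghavendra 2017) in its bounded-occurrence form. It concerns 3-CNF formulas with $\nu$ variables, each occurring in at most $B$ clauses. It asserts that, for some constants $B,\beta,\delta>0$, no randomized algorithm running in time $2^{\beta\nu}$ distinguishes satisfiable formulas from those in which every assignment violates at least $\delta\nu$ clauses. The reduction below adapts the standard set cover gadget of Feige (1998), as used by Chalermsook et al. (2017).

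*Proof.* Let $C$ be the supposed ratio, and let $g$ be a large constant. Divide the clauses evenly into $g$ groups. For each group $a$ and each assignment $\tau$ of its variables that satisfies it, create an item $(a,\tau)$ of cost one. There are $O(2^{3B\nu/g})$ items.

Draw $q$ independent sets $X$, each formed by sampling $s$ variables uniformly. For each $X$ and each map $\pi:\{0,1\}^X\to\{1,\dots,g\}$, create a constraint. It is covered by $(a,\tau)$ if $\tau$ agrees on the common variables with some $\chi\in\pi^{-1}(a)$. A satisfying assignment gives a cover with $g$ items.

Suppose that every assignment violates at least $\delta\nu$ clauses, and fix a set $T$ of at most $Cg$ items. If $T$ misses a group, a constant map $\pi$ gives an uncovered constraint. Otherwise there are at most $(Cg)^g$ ways to select one item of $T$ from each group. Each selection is inconsistent on at least $\delta\nu/B$ variables.

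For a large constant $s$, with probability at least $1/2$ the set $X$ contains an inconsistent variable of every selection. In that event, each $\chi\in\{0,1\}^X$ has a group $\pi(\chi)$ with no item in $T$ that agrees with $\chi$. This map $\pi$ gives an uncovered constraint.

There are $2^{O(\nu)}$ sets $T$. For a suitable $q=O(\nu)$, with probability at least $9/10$ none of them is a cover.

The instance has $m=O(\nu)$ and $L\le\mathrm{poly}(\nu)2^{3B\nu/g}$. By adding useless items we may also assume $L\ge2^{3B\nu/g}$, so that $m=O(\log L)$. For large $g$, either of the supposed algorithms distinguishes the two kinds of formulas in time below $2^{\beta\nu}$. This contradicts the hypothesis. □
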